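# Capacity-Free Task Complexity for Learning to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Baxter's model of learning to learn, in which a representation is selected from $n$ random tasks with $m$ examples each and then used on a new task. Existing general guarantees either require more tasks than the capacity $D$ of the class of representations, or assume a well-specified model with diverse tasks. We show that neither is necessary when the input distributions of the tasks overlap. For a common input distribution and task-specific classes of VC dimension $k\ge2$, the minimax excess risk is
$$\sqrt{D/(nm)}+m^{-1/2}+\min\{n,D\}^{1/2-1/k}\,n^{-1/2},$$
capped at one, up to logarithms and constants depending on $k$. We also determine the rate at every level of overlap. If the representation outputs $b$ bits, then $\widetilde O(kb/\varepsilon^2)$ tasks suffice however it is computed, and this is tight. For halfspaces on $k$ real features, $\widetilde O(k^3/\varepsilon^2)$ tasks suffice. Multitask empirical risk minimization attains all these bounds, with no assumption on the labels.

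## 1 Introduction

Training a shared representation on several tasks, and then fitting a small head for each new task, is standard practice in vision and language processing (Caruana, 1997; Donahue et al., 2014). The representation typically has far more parameters than there are training tasks, while each training task supplies many examples.

The statistical theory of this procedure begins with Baxter (2000), who draws the tasks independently from an environment. In his bounds for feature learning, and in those of Maurer, Pontil and Romera-Paredes (2016) and Aliakbarpour et al. (2024), the required number of tasks grows with the capacity of the class of representations. More examples per task do not remove this requirement.

Du et al. (2021) asked what relation among the tasks allows all the source examples to be used. They, and Tripuraneni, Jordan and Jin (2020), gave answers for well-specified models under task diversity conditions. This leaves the question open in Baxter's agnostic model: when can the capacity of the representation be paid for with examples, and how many tasks are then still needed?

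In this paper we show that overlap of the input distributions is enough, and we determine the remaining cost in tasks.

### 1.1 Learning-to-Learn Model

A task is a distribution $P$ on $\mathcal X\times\mathcal Y$, and an environment is a distribution $Q$ over tasks. Tasks $P_1,\dots,P_n$ are drawn independently from $Q$. Given the tasks, we observe independent pairs
$$(x_{ij},y_{ij})\sim P_i,\qquad i\in[n],\ j\in[m].$$
Let $\mathbb H$ be a family of hypothesis classes and $\ell$ a loss with values in $[0,1]$. Except where stated otherwise, labels and predictions lie in $\{\pm1\}$ and $\ell$ is the zero-one loss. Put
$$L_P(h)=\mathbb E_P\,\ell(h(X),Y),\qquad R_H(P)=\inf_{h\in H}L_P(h),\qquad \mathcal R(H)=\mathbb E_{P\sim Q}R_H(P).$$
The goal is to select $H\in\mathbb H$ with small excess risk $\mathcal E(H)=\mathcal R(H)-\inf_{H'\in\mathbb H}\mathcal R(H')$. If $H$ has VC dimension $k$, then $O(k/\varepsilon^2)$ examples of a new task give expected error at most $\mathcal R(H)+\varepsilon$.

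### 1.2 Summary of Results

All upper bounds concern the multitask empirical risk minimizer
$$\widehat H\in\arg\min_{H\in\mathbb H}\widehat{\mathcal R}(H),\qquad \widehat{\mathcal R}(H)=\frac1n\sum_{i=1}^n\inf_{h\in H}\frac1m\sum_{j=1}^m\ell(h(x_{ij}),y_{ij}).\tag{1}$$

**Beyond task diversity: the minimax rate.** Theorem 2 bounds the excess risk of (1) when every $H$ has VC dimension at most $k$, and Theorem 3 gives a matching lower bound. With a common input distribution and enough examples per task, the worst-case number of tasks needed for accuracy $\varepsilon$ is $\widetilde\Theta(\varepsilon^{-k})$, however large $\mathbb H$ is. Proposition 4 shows that the exponent $k$ persists for few-shot procedures that do not return a member of $\mathbb H$.

**Polynomially many tasks for low-dimensional features.** Theorem 5 gives the rate $n^{-1/2}$ when the heads act on a small feature space. For $b$-bit features, the number of tasks is governed by the product $kb$ (Corollary 6). For linear heads it is polynomial in the number of features, and for classification this needs no margin condition (Corollary 7).

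### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. The constants $C,c>0$ are universal, while $C_k,c_k$ depend only on $k$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms. The vector $\xi$ has independent uniform signs, and $\|\cdot\|$ is the Euclidean norm. For $\mathcal A\subset\mathbb R^n$, $\mathcal N(u,\mathcal A)$ is the least number of $\ell_\infty$ balls of radius $u$ that cover $\mathcal A$. Spaces are standard Borel, and suprema are assumed measurable, as they are for countable classes. For general losses we assume that the minimum in (1) is attained.

### 1.4 Outline

Section 2 separates the error within tasks from the error between tasks. Section 3 gives the minimax rate, Section 4 treats low-dimensional features, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Overview of Multitask Risk Minimization

**Definition 1 (Representations and heads).** Given a class $\Phi$ of maps $\phi:\mathcal X\to\mathcal Z$ and a class $\mathcal G$ of heads on $\mathcal Z$, the associated family consists of the classes $H_\phi=\{g\circ\phi:g\in\mathcal G\}$, $\phi\in\Phi$.

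**Definition 2 (Multitask growth; Baxter, 2000).** Let $\mathcal V_{nm}$ be the logarithm of the largest number, over all inputs, of distinct arrays $(h_i(x_{ij}))_{i,j}$ with $h_1,\dots,h_n$ in a common $H\in\mathbb H$.

If $|\mathbb H|\le2^D$ and each class has VC dimension at most $k$, Sauer's lemma gives
$$\mathcal V_{nm}\le D\log2+nk\log(m+1).\tag{2}$$
For ReLU representations with $W$ weights and $L$ layers, followed by halfspaces in $\mathbb R^k$, the region count of Bartlett et al. (2019) gives $\mathcal V_{nm}\le C(LW+nk)\log(2nmW)$.

Let $\overline{\mathcal R}(H)=n^{-1}\sum_iR_H(P_i)$. Define the within-task and between-task errors
$$\mathcal W_{nm}=\mathbb E\sup_{H\in\mathbb H}\{\overline{\mathcal R}(H)-\widehat{\mathcal R}(H)\},\qquad \Delta_n=\mathbb E\sup_{H\in\mathbb H}\{\mathcal R(H)-\overline{\mathcal R}(H)\}.$$

**Lemma 1.** *For any loss with values in $[0,1]$, $\mathbb E\,\mathcal E(\widehat H)\le\mathcal W_{nm}+\Delta_n$. For binary classification, $\mathcal W_{nm}\le\sqrt{2\mathcal V_{nm}/(nm)}$.*

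This lemma is standard. The term $\mathcal W_{nm}$ already uses all $nm$ examples, so our task is to control $\Delta_n$.

## 3 Minimax Rates for Classes of Bounded VC Dimension

### 3.1 Main Result

**Assumption 1 (Hypothesis family).** Every $H\in\mathbb H$ has VC dimension at most $k$, where $k\ge2$. Also $|\mathbb H|\le2^D$, where $D$ is a positive integer or $\infty$.

**Assumption 2 (Overlap).** There is a probability measure $\mu$ such that, for $Q$-almost every $P$, the input marginal of $P$ has a density $w_P$ with respect to $\mu$. We use one of the following conditions.

**a.** [Bounded overlap] $w_P\le B$ for $Q$-almost every $P$.

**b.** [Mean-square overlap] $\mathbb E_{P\sim Q}\int w_P^2\,d\mu\le\kappa$.

Part **a** implies part **b** with $\kappa=B$. A common input distribution corresponds to $B=1$, as when several attributes are annotated on one population of images. By convention, $B=\infty$ imposes no restriction. The estimator does not know $\mu$, $B$ or $\kappa$, and the conditional laws of the labels are arbitrary.

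Put
$$M=\min\{n,D\},\qquad \psi_n=\sqrt{\frac Mn}\,\min\Big\{1,\frac{B}{M^{1/k}}\Big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2a,*
$$\mathbb E\,\mathcal E(\widehat H)\le\sqrt{\frac{2\mathcal V_{nm}}{nm}}+C_k\,\psi_n\log^{7/2}(2n).\tag{3}$$
*For every $D$, including $D=\infty$, we have $\psi_n\le Bn^{-1/k}$.*

The first term charges the capacity of $\mathbb H$ to the total number of examples. The second term does not decrease with $m$, but it is bounded independently of that capacity. When $B\ge M^{1/k}$, $\psi_n$ reduces to the classical rate $\min\{1,\sqrt{D/n}\}$. We have not optimized the logarithmic factor.

The closest results are those of Baxter (2000) and Maurer et al. (2016). Baxter controls $\Delta_n$ by the covering numbers of $\{R_H:H\in\mathbb H\}$, and in feature learning he bounds these by the covering numbers of $\Phi$. Maurer et al. use a Gaussian average of $\Phi$. Neither assumes overlap, and both obtain a term of the form $\sqrt{D/n}$. We show that under overlap the covering numbers of $\{R_H\}$ admit a bound that does not involve $\mathbb H$.

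Du et al. (2021) and Tripuraneni et al. (2020) also assume a common input distribution in their results for nonlinear representations. Their setting differs from ours in three ways. First, they require a well-specified shared representation. Second, their bounds deteriorate with a diversity parameter of the source tasks. Third, their target need not be drawn from the same environment as the sources, whereas ours is.

Some special cases of a capacity-free $\Delta_n$ are known. If every $H$ is a single function, then $R_H(P)$ is affine in $P$, and Cauchy–Schwarz in $L_2(\mu)$ gives $\Delta_n\le\sqrt{\kappa/n}$. Madrid Padilla et al. (2024) use this argument for the random effects in regression with repeated measurements; see also Cai and Yuan (2011) and Yan, Yao and Zhou (2023). Dimension-free bounds in Hilbert space are also available for subspaces and finite codebooks (Blanchard, Bousquet and Zwald, 2007; Biau, Devroye and Lugosi, 2008; Fefferman, Mitter and Narayanan, 2016). Applying a codebook bound to a net of $H$ gives only the exponent $1/(k+2)$. The next result shows that the exponent $1/k$ is the correct one.

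**Theorem 3.** *Let $k\ge2$ and $n,m,D\ge1$ be integers, and let $B\in[1,\infty]$. There is a family satisfying Assumption 1 with the following property. For every possibly randomized estimator $\widetilde H\in\mathbb H$, some environment satisfying Assumption 2a has*
$$\mathbb E\,\mathcal E(\widetilde H)\ge c_k\Big(\min\Big\{1,\sqrt{\frac D{nm}}\Big\}+\frac1{\sqrt m\,\log^{3/2}(2n)}+\psi_n\Big).$$

By (2), the two theorems match. In the worst case over families, the minimax excess risk is
$$\min\Big\{1,\ \sqrt{\frac D{nm}}+\frac1{\sqrt m}+\psi_n\Big\},\tag{4}$$
up to logarithms in $n,m$ and constants depending on $k$. In particular, the term $\sqrt{D/n}$ cannot be improved without overlap.

### 3.2 Procedures That Do Not Return a Representation

One might hope to avoid the exponent $k$ by fine-tuning on the new task, or by enlarging the class. The following result rules this out in the few-shot regime, even without label noise.

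**Proposition 4.** *Let $k\ge2$ and let $q$ be prime. There is a finite family of classes of VC dimension at most $k$ with the following property. Suppose a procedure is given the distributions of $n\le q^k/2$ source tasks and $m_0\le q^2/2$ examples of a new task, and outputs any classifier. Then its expected error is at least $1/(8q)$ in some environment with $B=1$ and $\inf_H\mathcal R(H)=0$.*

A learner that knows the right class reaches error $\varepsilon$ here from $k/\varepsilon$ examples (Haussler, Littlestone and Warmuth, 1994). Taking $q$ of order $1/\varepsilon$ shows that any procedure using $o(\varepsilon^{-2})$ examples of the new task needs at least $c_k\varepsilon^{-k}$ source tasks.

## 4 Results for Low-Dimensional Features

We now consider families as in Definition 1. For $z=(z_1,\dots,z_N)\in\mathcal Z^N$, call
$$\mathcal G|_z=\{(g(z_1),\dots,g(z_N)):g\in\mathcal G\}$$
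the *trace* of $\mathcal G$ on $z$. The VC dimension controls the size of one trace. Our next bound also uses the number of different traces.

### 4.1 A General Bound

**Assumption 3 (Heads).** There are $v,\tau\ge1$ with the following properties.

**a.** [One task] For all $N$, all pairs $(z_l,y_l)_{l\le N}$ and all $a\in\mathbb R^N$,
$$\mathbb E_\xi\sup_{g\in\mathcal G}\Big|\sum_{l}\xi_la_l\,\ell(g(z_l),y_l)\Big|^2\le v\|a\|^2.$$

**b.** [Number of traces] For every $N\le2n$, at most $e^{\tau N}$ distinct sets $\mathcal G|_z$ arise as $z$ ranges over $\mathcal Z^N$.

Neither condition involves $\Phi$ or $\mathcal X$.

**Theorem 5.** *Let the label space be arbitrary and let $\ell$ take values in $[0,1]$. Under Assumptions 2b and 3, for every class $\Phi$ of measurable representations,*
$$\Delta_n\le C\log(2n)\sqrt{\frac{\kappa v\tau}{n}}.$$

### 4.2 Features with Finitely Many Bits

**Corollary 6.** *Let $\mathcal Z=\{0,1\}^b$, and let $\mathcal G$ be any class of VC dimension at most $k$, where $k\ge2$. Under Assumption 2b,*
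$$\mathbb E\,\mathcal E(\widehat H)\le\sqrt{\frac{2\mathcal V_{nm}}{nm}}+C\log(2n)\sqrt{\frac{\kappa kb}{n}}.$$
*Conversely, let $\kappa$ be a positive integer and $k\le b\le2^{\lfloor k/2\rfloor}/k$. There are such a $\mathcal G$ and a finite $\Phi$ for which every estimator $\widetilde H\in\mathbb H$ has worst-case expected excess risk at least $c\min\{1,\sqrt{\kappa kb/n}\}$ under Assumption 2b, for all $n$ and $m$.*

In this range the worst-case number of tasks is therefore $\widetilde\Theta(\kappa kb/\varepsilon^2)$, with universal constants. The heads may themselves be deep networks.

### 4.3 Linear Heads

**Corollary 7.** *Suppose that Assumption 2b holds.*

**a.** *Let $\mathcal Z=\mathbb R^k$, and let $\mathcal G$ consist of the halfspaces $\{z:\langle a,z\rangle\ge0\}$. Then*
$$\mathbb E\,\mathcal E(\widehat H)\le\sqrt{\frac{2\mathcal V_{nm}}{nm}}+C\sqrt{\frac{\kappa k^3\log^3(2n)}{n}}.$$
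*For integer $\kappa$, some finite $\Phi$ has minimax excess risk at least $c\min\{1,\sqrt{\kappa k/n}\}$ for all $n$ and $m$.*

**b.** *Let $\mathcal Z$ be the unit ball of $\mathbb R^k$, and let $\mathcal G=\{\langle a,\cdot\rangle:\|a\|\le1\}$. Let $\ell:\mathbb R\times\mathcal Y\to[0,1]$ be $\Lambda$-Lipschitz in its first argument, where $\Lambda\ge1$. Then*
$$\mathbb E\,\mathcal E(\widehat H)\le\mathcal W_{nm}+C\Lambda\sqrt{\frac{\kappa k\log^3(2n)}{n}}.$$

For a ReLU network with a linear classifier on top, part **a** gives excess risk
$$\widetilde O\Big(\sqrt{LW/(nm)}+\sqrt{k/m}+\sqrt{\kappa k^3/n}\Big).$$
The weights of the network are thus paid for entirely with examples. In part **b**, $\mathcal W_{nm}$ is controlled by the multitask bounds of Maurer et al. (2016). Their representation term for a new task is larger than their multitask term by a factor of order $\sqrt m$. Part **b** removes that factor under overlap, at the price of the displayed additive term.

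### 4.4 Summary of Rates and Dominant Regimes

Suppose that $B\le M^{1/k}$. The term $\sqrt{D/(nm)}$ in (4) exceeds $\psi_n$ until $m$ reaches $DM^{2/k-1}/B^2$. For $b$-bit features the corresponding threshold is $D/(\kappa kb)$. Below these thresholds, additional examples reduce the cost of the representation as effectively as additional tasks. Table 1 lists the terms that remain as $m\to\infty$.

**Table 1.** Between-task terms, up to logarithms.

| Setting | Between-task term | Lower bound |
|---|---|---|
| No overlap (Baxter, 2000; Maurer et al., 2016) | $\sqrt{D/n}$ | Matching (Theorem 3) |
| VC dimension $k$, bounded overlap | $\psi_n\le Bn^{-1/k}$ | Matching for fixed $k$ |
| VC dimension $k$, $b$-bit features | $\sqrt{\kappa kb/n}$ | Matching (Corollary 6) |
| Halfspaces on $\mathbb R^k$ | $\sqrt{\kappa k^3/n}$ | $\sqrt{\kappa k/n}$ |

## 5 Conclusion

When input distributions overlap, the number of tasks needed to learn a representation is bounded in terms of the heads and the overlap alone. We have determined it, up to logarithms, for VC classes and for features of finite length. Two questions remain. For halfspaces, our bounds leave the power of $k$ between one and three. Our results are also statistical, and do not address the cost of computing (1).

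# Supplementary Material

## S1 Outline of the Proofs

Both upper bounds use auxiliary inputs drawn from $\mu$. No single auxiliary sample is accurate for all representations. However, each fixed representation is handled accurately by most auxiliary samples, and this turns out to be enough.

For Theorem 2, we describe a class by a tree of nested scales and encode the edges by a variant of Maurey's empirical method (Pisier, 1981).

For Theorem 5, we replace $R_H(P)$ by its empirical version on $N$ auxiliary inputs. Aliakbarpour et al. (2024) also use small-sample surrogates for $R_H(P)$. Here the inputs are shared by all tasks, so that $\phi$ enters only through one trace. We then telescope over $N$ as in multilevel Monte Carlo (Giles, 2008).

Besides symmetrization, contraction and the usual concentration inequalities, we use three published results.

- **(F1)** (Haussler, 1995.) Let $H$ have VC dimension at most $k$, let $\mu$ be a probability measure and let $0<\delta\le1$. Then $H$ contains a $\delta$-net for the distance $\mu(h\ne h')$ of size at most $e(k+1)(2e/\delta)^k$.
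- **(F2)** (Dudley's bound; see Srebro, Sridharan and Tewari, 2010.) For $\mathcal A\subset[0,1]^n$ and $a\in[0,1]$,
$$\frac1n\mathbb E\sup_{r\in\mathcal A}\langle\xi,r\rangle\le Ca+\frac C{\sqrt n}\int_a^1\sqrt{\log\mathcal N(u,\mathcal A)}\,du.$$
- **(F3)** (Warren, 1968; Pollack and Roy, 1993.) If $s\ge p$, then $s$ polynomials of degree at most $d$ in $p$ real variables realize at most $(Cds/p)^p$ sign patterns in $\{-1,0,1\}^s$.

## S2 Proof of Lemma 1

For every fixed $H$ we have $\mathbb E\widehat{\mathcal R}(\widehat H)\le\mathbb E\widehat{\mathcal R}(H)\le\mathcal R(H)$. The first claim follows by evaluating
$$\mathcal R=(\mathcal R-\overline{\mathcal R})+(\overline{\mathcal R}-\widehat{\mathcal R})+\widehat{\mathcal R}$$
at $\widehat H$ and taking expectations.

For the second claim, let $h_i\in H$ minimize the empirical error on task $i$. Then
$$\overline{\mathcal R}(H)-\widehat{\mathcal R}(H)\le\frac1{nm}\sum_{i,j}\big\{L_{P_i}(h_i)-\ell(h_i(x_{ij}),y_{ij})\big\}.$$
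The observations are independent given the tasks, and $\ell(h(x),y)=(1-yh(x))/2$. Symmetrization therefore bounds $\mathcal W_{nm}$ by $(nm)^{-1}\mathbb E\sup\sum_{i,j}\xi_{ij}h_i(x_{ij})$. The supremum runs over at most $e^{\mathcal V_{nm}}$ sign arrays, so its expectation is at most $\sqrt{2nm\mathcal V_{nm}}$. ∎

## S3 Proof of Theorem 2

### S3.1 Preliminary Results

Let $B<\infty$, and fix tasks $P_1,\dots,P_n$ whose input densities are at most $B$. Put
$$\gamma_i(x)=w_{P_i}(x)\,\mathbb E_{P_i}[Y\mid X=x],\qquad \mathbf L(h)=(L_{P_i}(h))_{i\le n}.$$
Then $|\gamma_i|\le B$ and $L_{P_i}(h)=\frac12-\frac12\int\gamma_ih\,d\mu$. Define
$$\mathcal S_\delta=\Big\{\Big(\int\gamma_if\,d\mu\Big)_{i\le n}:\ f:\mathcal X\to\{-1,0,1\},\ \mu(f\ne0)\le\delta\Big\}.$$
Taking $f=(h'-h)/2$ shows that
$$\mu(h\ne h')\le\delta\quad\Longrightarrow\quad\mathbf L(h)-\mathbf L(h')\in\mathcal S_\delta\subset[-B\delta,B\delta]^n.\tag{5}$$

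**Lemma S1.** *For $\delta,\theta\in(0,1]$,*
$$\log\mathcal N(\theta B\delta,\mathcal S_\delta)\le C\theta^{-2}\log(2n)\log(2/\delta).$$

*Proof.* Let $s=11\theta^{-2}\log(8n)$ and $N=\lceil s/\delta\rceil$, so that $s\le N\delta\le2s$. Draw $x'_1,\dots,x'_N$ independently from $\mu$. Let $\mathcal C$ be the random set of vectors
$$\Big(\frac1N\sum_{l\le N}\gamma_i(x'_l)a_l\Big)_{i\le n},$$
where $a\in\{-1,0,1\}^N$ has at most $4N\delta$ nonzero entries. Writing $|a|_0$ for the number of nonzero entries, we have
$$|\mathcal C|\le\delta^{-4N\delta}\sum_{a\in\{-1,0,1\}^N}\delta^{|a|_0}=\delta^{-4N\delta}(1+2\delta)^N\le e^{8s\log(1/\delta)+4s}=:K.$$

Fix $f$ as in the definition of $\mathcal S_\delta$. The variable $\gamma_i(x'_l)f(x'_l)$ has variance at most $B^2\delta$ and differs from its mean by at most $2B$. By Bernstein's inequality, its average over $l$ deviates from its mean by more than $\theta B\delta/2$ with probability at most $2e^{-N\delta\theta^2/11}\le1/(4n)$. By Markov's inequality, more than $4N\delta$ of the values $f(x'_l)$ are nonzero with probability at most $1/4$. Hence each fixed element of $\mathcal S_\delta$ is within $\theta B\delta/2$ of $\mathcal C$ with probability at least $1/2$.

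Now take a finite subset of $\mathcal S_\delta$ whose pairwise $\ell_\infty$ distances exceed $\theta B\delta$. Some realization of $\mathcal C$ approximates at least half of its elements, and no point of $\mathcal C$ can approximate two of them. The subset therefore has at most $2K$ elements. A maximal such subset is a cover. ∎

**Lemma S2.** *Let $k\ge2$, and let $\mathcal A$ be the set of vectors $(R_H(P_i))_{i\le n}$, where $H$ ranges over all classes of VC dimension at most $k$. For $0<u\le1$,*
$$\log\mathcal N(u,\mathcal A)\le C_k(B/u)^k\log(2n)\log^4(2B/u).$$

*Proof.* **Step 1: a tree of nets.** Let $J$ be the least integer with $B2^{-J}\le u/2$. Then $J\ge1$ and $2^J<4B/u$.

Given $H$, let $H_0$ consist of the constant function $1$. For $1\le j\le J$, let $H_j\subset H$ be a $2^{-j}$-net from (F1). List it, with repetitions if necessary, as exactly $K_j=\lceil e(k+1)(2e)^k2^{jk}\rceil$ functions. Assign to each $h\in H_j$ a parent $h'\in H_{j-1}$ with $\mu(h\ne h')\le2^{1-j}$.

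**Step 2: the code.** For each listed $h\in H_j$, record the index of its parent $h'$. Also record an approximation of $\mathbf L(h)-\mathbf L(h')$, taken from a fixed cover of $\mathcal S_{2^{1-j}}$ of radius $u/(2J)$. This is possible by (5).

The vector $\mathbf L(1)$ does not depend on $H$. Summing along the tree therefore recovers $\mathbf L(h)$ to within $u/2$ for every $h\in H_J$. By (5), $\min_{h\in H_J}L_{P_i}(h)$ is within $B2^{-J}\le u/2$ of $R_H(P_i)$. Taking coordinatewise minima, we see that the code determines $(R_H(P_i))_i$ to within $u$.

**Step 3: counting codes.** At level $j$, apply Lemma S1 with $\delta=2^{1-j}$ and $\theta_j=u2^j/(4JB)\le1$. A parent index contributes at most $C_kJ$ to the logarithm of the number of codes. That logarithm is thus at most
$$C_k\sum_{j=1}^J2^{jk}\,\theta_j^{-2}J\log(2n)\le C_kJ^3\log(2n)\frac{B^2}{u^2}\sum_{j=1}^J2^{j(k-2)}\le C_kJ^4\log(2n)\Big(\frac Bu\Big)^k.$$
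Finally, $J\le C\log(2B/u)$. ∎

### S3.2 Completion of the Proof

By Lemma 1 it suffices to bound $\Delta_n$. Symmetrization gives
$$\Delta_n\le\frac2n\,\mathbb E\sup_{H\in\mathbb H}\sum_{i\le n}\xi_iR_H(P_i).\tag{6}$$
Let $u_0=BM^{-1/k}$.

**Case 1: $u_0\ge1$.** We always have $\Delta_n\le1$. The maximal inequality for $2^D$ bounded vectors also gives $\Delta_n\le C\sqrt{D/n}$. Hence $\Delta_n\le C\psi_n$, and overlap was not used.

**Case 2: $u_0<1$.** For $u\in[u_0,1]$ we have $B/u\le n$. Since $k\ge2$, we also have
$$(B/u)^{k/2}=\sqrt M\,(u_0/u)^{k/2}\le\sqrt M\,u_0/u.$$
Conditionally on the tasks, Lemma S2 gives
$$\int_{u_0}^1\sqrt{\log\mathcal N(u,\mathcal A)}\,du\le C_k\,u_0\sqrt M\log^{7/2}(2n).$$
Apply (F2) to the subset of $\mathcal A$ indexed by $\mathbb H$. If $M=n$, take $a=u_0=\psi_n$. If $M=D<n$, take $a=0$. The subset then has at most $2^D$ points, so the integral over $[0,u_0]$ is at most $u_0\sqrt D$. In either case, (6) yields $\Delta_n\le C_k\psi_n\log^{7/2}(2n)$.

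The last claim holds because $\psi_n\le BM^{1/2-1/k}n^{-1/2}$ and $M\le n$. ∎

## S4 Proof of Theorem 3

We use the following form of Assouad's argument.

**Lemma S3.** *Let $P_{t,s}$, for $t\in[T]$ and $s\in\{\pm1\}$, be tasks. Let $\mathbb H=\{H_\sigma:\sigma\in\{\pm1\}^T\}$ satisfy*
$$R_{H_\sigma}(P_{t,s})=u\,\mathbf 1\{s\ne\sigma_t\}.$$
*Every estimator $\widetilde H\in\mathbb H$, even one that observes $P_1,\dots,P_n$, has expected excess risk at least $\frac u{16}\min\{1,\sqrt{T/n}\}$ in some environment supported on these tasks.*

*Proof.* Let $\theta=\frac14\min\{1,\sqrt{T/n}\}$, and let $Q_\sigma$ give $P_{t,s}$ probability $(1+\theta s\sigma_t)/(2T)$. Under $Q_\sigma$, the excess risk of $H_{\sigma'}$ equals $u\theta/T$ times the Hamming distance between $\sigma$ and $\sigma'$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(Q_\sigma^n\,\|\,Q_{\sigma'}^n)=\frac{n\theta}T\log\frac{1+\theta}{1-\theta}\le\frac{3n\theta^2}T\le\frac3{16}.$$
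By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $\sigma$, each coordinate is therefore estimated incorrectly with probability at least $1/4$. The average excess risk is at least $u\theta/4$. ∎

We build one family for each term in Theorem 3. Choosing the family with the largest term proves the theorem.

**Step 1: the term $\psi_n$.** Let $q$ be the least even integer with $q^k\ge2M$, so that $q\le4M^{1/k}$. Let $\mathcal X=[k]\times[q]$ with $\mu$ uniform, and put $B'=\min\{B,q\}$.

For $a\in[q]^k$, let $h_a(j,z)=1$ if and only if $z=a_j$. Under the task $P_a$, the index $j$ is uniform. The value $z$ equals $a_j$ with probability $B'/q$, and is otherwise uniform on the other $q-1$ values. The label is $h_a(j,z)$. The input density is at most $B$, and
$$L_{P_a}(h_{a'})=u\,|\{j:a_j\ne a'_j\}|,\qquad u=\frac1k\Big(\frac{B'}q+\frac{1-B'/q}{q-1}\Big)\ge\frac{\min\{1,BM^{-1/k}\}}{4k}.$$
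Choose $M$ disjoint pairs $\{a(t,1),a(t,-1)\}\subset[q]^k$ whose two members differ only in the first coordinate. Set $H_\sigma=\{h_{a(t,\sigma_t)}:t\in[M]\}$.

Each $h_a$ has exactly $k$ positive points, so $H_\sigma$ has VC dimension at most $k$. There are $2^M\le2^D$ classes, and $R_{H_\sigma}(P_{a(t,s)})=u\mathbf 1\{s\ne\sigma_t\}$. Lemma S3 gives the lower bound $\psi_n/(64k)$.

**Step 2: the term $\sqrt{D/(nm)}$.** Let $\mathcal X=[D]$, and let $H_\sigma$ contain only the function $t\mapsto\sigma_t$. Let the environment be concentrated on the single task that gives the example $(t,s)$ probability $(1+\theta s\sigma_t)/(2D)$. Its inputs are uniform, and the data are $nm$ independent examples. The computation in Lemma S3, with $u=1$, $T=D$ and $nm$ in place of $n$, gives the lower bound $\frac1{16}\min\{1,\sqrt{D/(nm)}\}$.

**Step 3: the term $m^{-1/2}$.** We match moments, as Lepski, Nemirovski and Spokoiny (1999) do for the $L_1$ norm. Put $r=\lceil\log_4(8n)\rceil$ and $a=1/(2\sqrt m)$, and let $Z+r$ be binomial with parameters $(2r,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $aZ/r$ given that $Z$ is even and odd, respectively. Both are symmetric and supported in $[-a,a]$. Moreover,
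$$\int f\,d(\nu_0-\nu_1)=2\cdot4^{-r}\sum_{z=-r}^r(-1)^z\binom{2r}{r+z}f(az/r).$$
Up to sign, the sum is a central difference of order $2r$. The two measures therefore have the same moments of order below $2r$. The second central difference of $|z|$ is $2\cdot\mathbf 1\{z=0\}$, so
$$\Big|\int|\theta|\,d(\nu_0-\nu_1)\Big|=\frac ar\,4^{1-r}\binom{2r-2}{r-1}\ge\frac a{2r^{3/2}}.\tag{7}$$

Let the inputs be uniform on $\{1,2\}$, and identify a task with the values $\theta_x=\mathbb E[Y\mid X=x]$. Consider the environments $\nu_0\otimes\nu_1$ and $\nu_1\otimes\nu_0$. For $x\in\{1,2\}$, let $H_x$ contain the two functions that equal $1$ at the other point. Then $\mathcal R(H_x)=\frac12-\frac14\mathbb E|\theta_x|$. By (7), the two environments prefer different classes, and the wrong choice costs at least $a/(8r^{3/2})$.

Condition on the inputs. The labels then form $2n$ independent blocks, one for each task and point. Under $\nu_e$, a block has density $\sum_S(\int\theta^{|S|}d\nu_e)\prod_{j\in S}y_j$ with respect to uniform signs. By Cauchy–Schwarz and Parseval's identity, the total variation distance between its two possible laws is at most
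$$\Big(\sum_{l\ge2r}\binom ml a^{2l}\Big)^{1/2}\le\Big(\sum_{l\ge2r}4^{-l}\Big)^{1/2}\le2\cdot4^{-r}.$$
The two laws of the data are thus within $4n4^{-r}\le1/2$. In one of the environments the estimator errs with probability at least $1/4$, so its expected excess risk is at least $1/(64\sqrt m\,r^{3/2})$. ∎

## S5 Proof of Proposition 4

Let $\mathcal X=\mathbb F_q^2$ with the uniform distribution. For each of the $q^k$ polynomials $p$ of degree below $k$, choose a subset $A_p$ of its graph. Let $H_A$ consist of the classifiers with positive sets $A_p$, and let $\mathbb H$ contain $H_A$ for all choices $A=(A_p)_p$.

If $H_A$ shattered $k+1$ points, two different sets $A_p$ would share $k$ points. This is impossible, because distinct polynomials agree at no more than $k-1$ arguments. So the VC dimension is at most $k$.

The environment $Q_A$ picks $p$ uniformly and labels by $A_p$, so that $\mathcal R(H_A)=0$. Draw the sets $A_p$ independently and uniformly. The polynomial of the new task differs from all source polynomials with probability at least $1/2$. Given the polynomials, the test point lies on the new graph with probability $1/q$. Given also the test point, it is absent from the $m_0$ examples with probability at least $1/2$.

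When all three events occur, the test label is a fair coin independent of everything observed. The average error is therefore at least $1/(8q)$, and some $A$ attains this bound. ∎

## S6 Proof of Theorem 5

We bound the right side of (6) conditionally on the tasks. Write $w_i=w_{P_i}$, $\mathbf R(\phi)=(R_{H_\phi}(P_i))_{i\le n}$ and $K=\sum_i\int w_i^2\,d\mu$. Note that $\mathbb EK\le n\kappa$.

**Step 1: auxiliary samples.** Draw $x'_1,x'_2,\dots$ independently from $\mu$. Given these, draw labels $y'_{il}$ independently from $P_i(\cdot\mid x'_l)$. Let $\omega$ denote all these variables, which are independent of $\xi$. Define $\mathbf R^N(\phi,\omega)\in\mathbb R^n$ by
$$\mathbf R^N_i(\phi,\omega)=\inf_{g\in\mathcal G}\frac1N\sum_{l\le N}w_i(x'_l)\,\ell\big(g(\phi(x'_l)),y'_{il}\big).$$
For fixed $i$, $g$ and $\phi$, the summands are independent with mean $L_{P_i}(g\circ\phi)$. A difference of infima is bounded by the supremum of the absolute differences. Symmetrization and Assumption 3a therefore give $\mathbb E_\omega|\mathbf R_i^N-\mathbf R_i|^2\le4vN^{-1}\int w_i^2\,d\mu$. Summing over $i$, we obtain
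$$\mathbb E_\omega\|\mathbf R^N(\phi,\omega)-\mathbf R(\phi)\|^2\le\frac{4vK}N\qquad\text{for every fixed }\phi.\tag{8}$$

**Step 2: telescoping.** Let $J=\lceil\log_2n\rceil$, so that $n\le2^J\le2n$. Put $d_0=\mathbf R^1$, and $d_j=\mathbf R^{2^j}-\mathbf R^{2^{j-1}}$ for $1\le j\le J$. Then
$$\mathbf R(\phi)=\sum_{j=0}^J\mathbb E_\omega d_j(\phi,\omega)+\mathbb E_\omega\big[\mathbf R(\phi)-\mathbf R^{2^J}(\phi,\omega)\big].\tag{9}$$
By (8), the last vector has norm at most $2\sqrt{vK/n}$. Its inner product with $\xi$ is thus at most $2\sqrt{vK}$. Using (8) for $j\ge1$, and $0\le\ell\le1$ for $j=0$, we also have
$$\big(\mathbb E_\omega\|d_j(\phi,\omega)\|^2\big)^{1/2}\le5\sqrt{vK2^{-j}}.\tag{10}$$

**Step 3: one level.** For fixed $\omega$, the vector $d_j(\phi,\omega)$ depends on $\phi$ only through the trace of $\mathcal G$ on $(\phi(x'_l))_{l\le2^j}$. Indeed, the trace on the first half of these points is a projection of that trace. By Assumption 3b, $d_j(\phi,\omega)$ lies in a set $\mathcal A_j(\omega)$ of at most $e^{\tau2^j}$ vectors, and this set does not depend on $\phi$ or $\xi$. Define
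$$Z_j(\xi,\omega)=\max_{a\in\mathcal A_j(\omega)}\frac{|\langle\xi,a\rangle|}{\|a\|},$$
with $0/0=0$. Hoeffding's inequality and a union bound give $\mathbb P_\xi(Z_j^2>t)\le2e^{\tau2^j-t/2}$. Hence
$$\mathbb E_\xi Z_j^2\le2\tau2^j+2\log2+2\le6\tau2^j.$$
For every $\phi$ and $\xi$, Cauchy–Schwarz in $\omega$ and (10) give
$$\langle\xi,\mathbb E_\omega d_j(\phi,\omega)\rangle\le\mathbb E_\omega\big[\|d_j(\phi,\omega)\|\,Z_j\big]\le5\sqrt{vK2^{-j}}\,\big(\mathbb E_\omega Z_j^2\big)^{1/2}.$$
The right side does not depend on $\phi$. Taking the supremum over $\phi$ and applying Jensen's inequality, we get
$$\mathbb E_\xi\sup_{\phi}\langle\xi,\mathbb E_\omega d_j(\phi,\omega)\rangle\le5\sqrt{6vK\tau}.$$

**Step 4: summation.** By (9), $\mathbb E_\xi\sup_\phi\langle\xi,\mathbf R(\phi)\rangle\le15(J+1)\sqrt{vK\tau}$. Since $\mathbb E\sqrt K\le\sqrt{n\kappa}$, inequality (6) gives
$$\Delta_n\le30(J+1)\sqrt{\kappa v\tau/n}.\qquad∎$$

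## S7 Proofs of Corollaries 6 and 7

### S7.1 Upper Bounds

By Lemma 1 and Theorem 5, it suffices to verify Assumption 3.

**Heads of VC dimension $k$.** Apply (F1) to the measure with weights $a_l^2/\|a\|^2$. The vectors $(a_l\ell(g(z_l),y_l))_l$ then have a Euclidean cover of radius $u\|a\|$ and size at most $e(k+1)(2e/u^2)^k$. The $L_2$ chaining bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Section 2.2) gives Assumption 3a with $v=Ck$.

If $\mathcal Z=\{0,1\}^b$, there are only $2^{bN}$ tuples $z$. We may take $\tau=b$, which proves the upper bound in Corollary 6.

**Halfspaces.** Their VC dimension is $k$, so again $v=Ck$. Arrange $z_1,\dots,z_N$ as the rows of a matrix. The signs of its minors of all orders determine the oriented matroid of the rows. They therefore determine all sign vectors $(\operatorname{sign}\langle a,z_l\rangle)_l$, and hence the trace (Björner et al., 1999, Chapter 3).

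There are at most $\binom{N+k}k\le(N+1)^k$ minors. Each has degree at most $k$ in the $Nk$ entries. Since $(N+1)^k\ge Nk$, (F3) bounds the logarithm of the number of traces by $CNk^2\log(2N)$. This is the counting argument of Goodman and Pollack (1986). We may take $\tau=Ck^2\log(2n)$, which proves the upper bound in Corollary 7a.

**Lipschitz losses.** Round each $\phi$ to a fixed $(1/n)$-net of the unit ball with at most $(3n)^k$ points. This changes every $R_{H_\phi}(P)$ by at most $\Lambda/n$, and hence $\Delta_n$ by at most $2\Lambda/n$. The rounded features satisfy Assumption 3b with $\tau=k\log(3n)$.

For Assumption 3a, subtract $\ell(0,y_l)$ from each loss. The subtracted sum has second moment at most $\|a\|^2$. By contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum of the remainder has second moment at most
$$4\Lambda^2\,\mathbb E\Big\|\sum_l\xi_la_lz_l\Big\|^2\le4\Lambda^2\|a\|^2.$$
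Thus $v=C\Lambda^2$, which proves Corollary 7b.

### S7.2 Lower Bounds

In both constructions, $\mathcal X$ consists of $\kappa$ blocks of equal size, indexed by $e\in[\kappa]$, and $\mu$ is uniform. Each task has uniform inputs on one block, so that $\int w_P^2\,d\mu=\kappa$.

**Features with $b$ bits.** Identify labels and signs with $\mathbb F_2$. Let $p=\lfloor k/2\rfloor$ and $b'=b-p-1$. The hypotheses imply $b'\ge b/4$ and $2b'p\le2^p$. Fix an injection
$$\iota:[b']\times[p]\times\mathbb F_2\to\mathbb F_2^p.$$
An input is a triple $(e,\beta,\zeta)\in[\kappa]\times\{0,1\}\times\mathbb F_2^p$. For an array $\sigma=(\sigma_{e,a})_{e\le\kappa,\,a\le b'}$ of vectors in $\mathbb F_2^p$, define the $b$-bit representation
$$\phi_\sigma(e,\beta,\zeta)=\big(\beta,\ \zeta,\ (\langle\sigma_{e,a},\zeta\rangle)_{a\le b'}\big).$$
For $(a,l,\rho)\in[b']\times[p]\times\mathbb F_2^p$, define the head
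$$g_{a,l,\rho}(\beta,\zeta,z)=\begin{cases}z_a+\langle\rho,\zeta\rangle,&\beta=0,\\ \langle\iota(a,l,\rho_l),\zeta\rangle,&\beta=1.\end{cases}$$
There are $b'p2^p\le2^k$ heads, so their VC dimension is at most $k$.

The task $(e,a,l,s)$ is supported on block $e$. Its label is $0$ when $\beta=0$, and $\langle\iota(a,l,s),\zeta\rangle$ when $\beta=1$. Distinct linear forms over $\mathbb F_2$ disagree on half of all $\zeta$. The error of $g_{a',l',\rho}\circ\phi_\sigma$ on this task is therefore
$$\tfrac14\mathbf 1\{\rho\ne\sigma_{e,a'}\}+\tfrac14\mathbf 1\{(a',l',\rho_{l'})\ne(a,l,s)\}.$$
Its minimum over the heads is $\frac14\mathbf 1\{s\ne(\sigma_{e,a})_l\}$. Lemma S3 applies with $u=1/4$ and $T=\kappa b'p\ge c\kappa kb$. This completes the proof of Corollary 6.

**Halfspaces.** An input is a pair $(e,\zeta)$, where $\zeta=(\zeta_{l,s})_{l\in[k],\,s=\pm1}$ is an array of signs. For $\sigma\in\{\pm1\}^{\kappa\times k}$, let $\phi_\sigma(e,\zeta)=(\zeta_{l,\sigma_{e,l}})_{l\le k}$.

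The task $(e,l,s)$ is supported on block $e$ and has label $\zeta_{l,s}$. If $\sigma_{e,l}=s$, the label is one of the features, and the best error is $0$. Otherwise the label is independent of the features, and the best error is $1/2$. Lemma S3 with $u=1/2$ and $T=\kappa k$ completes the proof of Corollary 7a. ∎
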